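\documentclass[12pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A short proof of the path differentiability\\ of ODE flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marx and Pauwels proved that the sensitivity differential inclusion of a path differentiable vector field defines a conservative Jacobian for its flow. We give an elementary proof of this theorem under the same assumptions. Gr\"onwall's inequality bounds the linearization error of the flow by one scalar quantity, common to all solutions of the inclusion. Fubini's theorem and dominated convergence show that this quantity is negligible at almost every point of an absolutely continuous curve. No measurable selection, Castaing representation or differentiation under the integral sign is needed. The same bound gives conservativity jointly in the initial condition and in time.
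\end{abstract}

\section{Introduction}

\subsection{General context}

Let $T>0$ and let $F\colon\RR^p\to\RR^p$ be Lipschitz. For $x\in\RR^p$, write $t\mapsto\phi(x,t)$ for the solution on $[0,T]$ of the ordinary differential equation (ODE)
\begin{equation}
\label{eq:ode}
\dot X(t)=F(X(t)),\qquad X(0)=x.
\end{equation}
When $F$ is $C^1$, the derivative of the flow $\phi$ with respect to $x$ is obtained by linearizing \eqref{eq:ode} along the trajectory. When $F$ is nonsmooth, one can still linearize formally with a set valued Jacobian $J_F$. The outcome is the \emph{sensitivity differential inclusion}
\begin{equation}
\label{eq:di}
\dot V(t)\in J_F(\phi(x,t))\,V(t)\quad\text{for almost all }t\in[0,T],\qquad V(0)=I,
\end{equation}
whose unknown $V\colon[0,T]\to\RR^{p\times p}$ is absolutely continuous. Its reachable sets are
\begin{equation}
\label{eq:U}
U(x,t)=\{V(t):\ V\text{ solves \eqref{eq:di}}\}.
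\end{equation}

\subsection{Path differentiability of the flow}

Even if $J_F$ is the Clarke Jacobian of $F$, the set $U(x,t)$ may be larger than the Clarke Jacobian of the flow \cite[Example 3.8]{barton}. Marx and Pauwels \cite{marx} identified the sense in which it is nevertheless a derivative. If $J_F$ is \emph{conservative} in the sense of Bolte and Pauwels \cite{bolte}, meaning that it obeys the chain rule almost everywhere along every absolutely continuous curve, then so is $U$. In particular the flow is path differentiable.

The delicate point is the order of the quantifiers. Along a curve of initial conditions, a single null set of parameters must serve for all solutions of \eqref{eq:di}, of which there may be uncountably many. The proof in \cite{marx} handles this by selecting countably many solutions measurably along the curve. We address the following question.
\begin{center}
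Can all solutions of \eqref{eq:di} be treated at once, without selecting any?
\end{center}
They can. We exhibit a scalar function $R$, defined without reference to \eqref{eq:di}, with two properties. First,
\[
\|\phi(y,t)-\phi(x,t)-M(y-x)\|\le C\,R(x,y)\qquad\text{for all }M\in U(x,t).
\]
Second, for every absolutely continuous curve $\gamma$,
\[
R\big(\gamma(r),\gamma(r+1/n)\big)=o(1/n)\qquad\text{for almost all }r.
\]
The first property has no exceptional set and the second does not involve $M$. Together they give the chain rule, with the quantifiers in the required order. We thus recover Theorem 1 and Corollary 1 of \cite{marx}, stated below as Theorem \ref{th:main} and Corollary \ref{cor:joint}.

\subsection{Related work}

The original proof \cite{marx} starts with a Castaing representation of the solution map of \eqref{eq:di} in a space of Lipschitz functions (Proposition 1 there). For each member of this representation, it constructs a jointly measurable selection of $J_F$ which drives it (Lemma 2). It then differentiates the integral form of \eqref{eq:ode} along the curve, using the measurability of partial derivatives and a Leibniz rule (Lemmas 3 and 5). It concludes by Gr\"onwall's inequality and a density argument (Lemma 8). Joint conservativity in $(x,t)$ is derived from a time rescaled system in $\RR^{p+1}$. From this scheme we retain only Gr\"onwall's inequality and the use of Fubini's theorem on the family of curves $\phi(\gamma(\cdot),s)$. Conservative Jacobians of flows have since been applied to the learning of optimization methods \cite{xie}, but we know of no earlier simplification of the proof.

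The inclusion \eqref{eq:di} appears in \cite[Section 7.4]{clarke}, and an alternative based on lexicographic derivatives is developed in \cite{khan}. The work closest to ours in method is that of Pang and Stewart \cite{pang}, who use a linear differential inclusion to transfer linear Newton approximations from $F$ to $\phi$. Propagating a first order remainder in this way is their idea in the nonsmooth setting, and it is the textbook argument in the smooth one \cite[Section 17.6]{hirsch}. Our Lemma \ref{lem:error} is a version of that estimate. Their hypothesis, however, is a pointwise condition of semismoothness type. Such conditions are equivalent to conservativity for semialgebraic data \cite{davis}, but are more restrictive in general \cite{ble}.

The exchange of two ``almost everywhere'' quantifiers by Fubini's theorem also underlies the integration rule for conservative gradients in \cite[Theorem 3.10]{ble}. Our contribution is to perform this exchange on the scalar remainder, before any solution of \eqref{eq:di} is chosen. This is what makes the theory of measurable set valued maps unnecessary.

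\subsection{Organization}

Section \ref{sec:notation} fixes the setting. The two properties of $R$ are established in Section \ref{sec:prelim} and combined in Section \ref{sec:flow}. Section \ref{sec:conclusion} concludes. Appendix \ref{sec:appendix} proves the standard fact that $U$ has nonempty values and a closed graph, which \cite{marx} quotes from textbooks.

\section{Notation and definitions}
\label{sec:notation}

\paragraph{Notation.}
The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and for the operator norm of a matrix. A \emph{curve} is an absolutely continuous function on $[0,1]$, extended by its final value to $[1,\infty)$. Curves are differentiable almost everywhere, and the image of a curve by a locally Lipschitz map is a curve. For a curve $\gamma$ and an integer $n\ge1$, we set
\[
\Delta_n\gamma(r)=n\big(\gamma(r+1/n)-\gamma(r)\big).
\]
Thus $\Delta_n\gamma(r)\to\dot\gamma(r)$ wherever the derivative exists.

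\paragraph{Conservative Jacobians.}
The following definition is from \cite{bolte}. We use it with $\Omega=\RR^p$ and with $\Omega=\RR^p\times[0,T]$.

\begin{definition}[Conservative Jacobian, path differentiability]
Let $\Omega\subset\RR^m$ and let $f\colon\Omega\to\RR^p$ be locally Lipschitz. A set valued map $D\colon\Omega\rightrightarrows\RR^{p\times m}$ is a conservative Jacobian for $f$ if it is locally bounded, has nonempty values and a closed graph, and if for every curve $\gamma$ in $\Omega$ and almost all $r\in[0,1]$,
\begin{equation}
\label{eq:chain}
(f\circ\gamma)'(r)=A\dot\gamma(r)\qquad\text{for all }A\in D(\gamma(r)).
\end{equation}
The function $f$ is path differentiable if such a map $D$ exists.
\end{definition}

\paragraph{Dynamical systems.}
The standing assumptions are those of \cite{marx}: $F$ is Lipschitz, and $J_F\colon\RR^p\rightrightarrows\RR^{p\times p}$ is a bounded, convex valued conservative Jacobian for $F$. The horizon $T>0$ is arbitrary. We fix a Lipschitz constant $K$ of $F$, large enough that $\|A\|\le K$ for all $x$ and all $A\in J_F(x)$, and we put $C=e^{KT}$.

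Gr\"onwall's inequality will be used in the following form. If $z$ is absolutely continuous on $[0,T]$, with vector or matrix values, and $b\ge0$ is integrable, then
\begin{equation}
\label{eq:gronwall}
\|\dot z\|\le K\|z\|+b\ \text{ a.e.}\quad\Longrightarrow\quad
\max_{[0,T]}\|z\|\le C\Big(\|z(0)\|+\int_0^Tb(s)\,ds\Big).
\end{equation}
For the difference of two trajectories, it gives
\begin{equation}
\label{eq:lip}
\|\phi(y,t)-\phi(x,t)\|\le C\|y-x\|.
\end{equation}
Since $\partial_t\phi=F\circ\phi$ is then locally bounded, $\phi$ is locally Lipschitz in $(x,t)$.

The next lemma belongs to the basic theory of differential inclusions \cite{aubin,filippov} and does not depend on the chain rule. A proof is included in Appendix \ref{sec:appendix}.

\begin{lemma}
\label{lem:standard}
The map $U\colon\RR^p\times[0,T]\rightrightarrows\RR^{p\times p}$ in \eqref{eq:U} is bounded, with nonempty values and a closed graph.
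\end{lemma}

\section{Preliminary results}
\label{sec:prelim}

For $x,y\in\RR^p$, consider the worst linearization error of $F$ and its integral along the flow:
\begin{align*}
\rho(x,y)&=\max_{A\in J_F(x)}\|F(y)-F(x)-A(y-x)\|,\\
R(x,y)&=\int_0^T\rho\big(\phi(x,s),\phi(y,s)\big)\,ds.
\end{align*}
We have $0\le\rho(x,y)\le2K\|y-x\|$. Each set $\{\rho\ge c\}$ is closed. Indeed, if $(x_k,y_k)\to(x,y)$ and $\rho(x_k,y_k)\geq c$, the maximizers $A_k$ have a cluster point, which lies in $J_F(x)$ and shows that $\rho(x,y)\ge c$. Hence $\rho$ is a Borel function and $R$ is well defined.

\begin{lemma}[Linearization error of the flow]
\label{lem:error}
For all $x,y\in\RR^p$, all $t\in[0,T]$ and all $M\in U(x,t)$,
\[
\|\phi(y,t)-\phi(x,t)-M(y-x)\|\le C\,R(x,y).
\]
\end{lemma}

\begin{proof}
Write $M=V(t)$, where $V$ solves \eqref{eq:di}. Set $X=\phi(x,\cdot)$, $Y=\phi(y,\cdot)$ and $z(s)=Y(s)-X(s)-V(s)(y-x)$, so that $z(0)=0$. For almost every $s$, there is $A\in J_F(X(s))$ with $\dot V(s)=AV(s)$, and then
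\[
\dot z(s)=Az(s)+\big[F(Y(s))-F(X(s))-A(Y(s)-X(s))\big].
\]
Therefore $\|\dot z(s)\|\le K\|z(s)\|+\rho(X(s),Y(s))$ for almost every $s$. The matrix $A$ no longer appears in this inequality, so its dependence on $s$ is irrelevant. Now apply \eqref{eq:gronwall}.
\end{proof}

The chain rule for $F$ enters only through the next lemma.

\begin{lemma}[The remainder is negligible along curves]
\label{lem:negligible}
For every curve $\gamma$ in $\RR^p$ and almost all $r\in[0,1]$,
\begin{equation}
\label{eq:negligible}
\lim_{n\to\infty}n\,R\big(\gamma(r),\gamma(r+1/n)\big)=0.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:lip}, $\gamma_s=\phi(\gamma(\cdot),s)$ is a curve for each $s\in[0,T]$. The quantity in \eqref{eq:negligible} equals $\int_0^Tq_n(r,s)\,ds$, where
\[
q_n(r,s)=n\,\rho\big(\gamma_s(r),\gamma_s(r+1/n)\big)
=\max_{A\in J_F(\gamma_s(r))}\|\Delta_n(F\circ\gamma_s)(r)-A\,\Delta_n\gamma_s(r)\|.
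\]
Each $q_n$ is Borel on $[0,1]\times[0,T]$, as the composition of $n\rho$ with a continuous map.

Fix $s$. For almost all $r$, the chain rule \eqref{eq:chain} gives $(F\circ\gamma_s)'(r)=A\dot\gamma_s(r)$ for all $A\in J_F(\gamma_s(r))$. For such $r$,
\[
q_n(r,s)\le\|\Delta_n(F\circ\gamma_s)(r)-(F\circ\gamma_s)'(r)\|+K\|\Delta_n\gamma_s(r)-\dot\gamma_s(r)\|\longrightarrow0.
\]
Apply Fubini's theorem to the Borel set $\{\limsup_nq_n>0\}$. It shows that, for almost all $r$, we have $q_n(r,s)\to0$ for almost all $s$. Take such an $r$ at which $\gamma$ is differentiable. By \eqref{eq:lip},
\[
q_n(r,s)\le2K\|\Delta_n\gamma_s(r)\|\le2KC\|\Delta_n\gamma(r)\|,
\]
which is bounded uniformly in $n$ and $s$. Dominated convergence gives \eqref{eq:negligible}.
\end{proof}

\section{Path differentiability of the flow}
\label{sec:flow}

We begin with the flow at a fixed time.

\begin{theorem}[Marx and Pauwels]
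\label{th:main}
For every $t\in[0,T]$, the map $U(\cdot,t)$ is a conservative Jacobian for $\phi(\cdot,t)$.
\end{theorem}

\begin{proof}
By \eqref{eq:lip} and Lemma \ref{lem:standard}, only the chain rule has to be checked. Let $\gamma$ be a curve in $\RR^p$ and let $\gamma_t=\phi(\gamma(\cdot),t)$. For almost every $r$, both curves are differentiable at $r$ and \eqref{eq:negligible} holds. For such $r$ and every $M\in U(\gamma(r),t)$, Lemma \ref{lem:error} gives
\[
\|\Delta_n\gamma_t(r)-M\,\Delta_n\gamma(r)\|\le C\,n\,R\big(\gamma(r),\gamma(r+1/n)\big).
\]
Letting $n\to\infty$, we obtain $\dot\gamma_t(r)=M\dot\gamma(r)$.
\end{proof}

The bound in Lemma \ref{lem:error} does not depend on $t$, so time may also vary along the curve.

\begin{corollary}[Marx and Pauwels]
\label{cor:joint}
The map
\[
(x,t)\rightrightarrows\big\{\big(M,\ F(\phi(x,t))\big):\ M\in U(x,t)\big\}\subset\RR^{p\times(p+1)}
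\]
is a conservative Jacobian for $\phi$ on $\RR^p\times[0,T]$. Consequently $\phi$ is path differentiable.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:standard} and the continuity of $F\circ\phi$, this map is locally bounded, with nonempty values and a closed graph. Let $(\gamma,\tau)$ be a curve in $\RR^p\times[0,T]$, and let $\psi$ be the curve $r\mapsto\phi(\gamma(r),\tau(r))$. For almost every $r$, the curves $\gamma$, $\tau$ and $\psi$ are differentiable at $r$ and \eqref{eq:negligible} holds. Fix such an $r$ and put $x=\gamma(r)$, $t=\tau(r)$ and $t_n=\tau(r+1/n)$. For any solution $V$ of \eqref{eq:di}, Lemma \ref{lem:error} at time $t_n$ gives
\[
\big\|\Delta_n\psi(r)-n\big(\phi(x,t_n)-\phi(x,t)\big)-V(t_n)\Delta_n\gamma(r)\big\|
\le C\,n\,R\big(x,\gamma(r+1/n)\big).
\]
The function $V$ is continuous, and $\phi(x,\cdot)$ is $C^1$ on $[0,T]$ with derivative $F(\phi(x,\cdot))$. Letting $n\to\infty$ therefore yields
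\[
\dot\psi(r)=V(t)\dot\gamma(r)+F(\phi(x,t))\,\dot\tau(r).
\]
Since $V(t)$ ranges over all of $U(x,t)$, this is the required chain rule.
\end{proof}

\begin{remark}[On the convexity assumption]
Convexity of the values of $J_F$ is used only for Lemma \ref{lem:standard}. The two chain rules above hold without it.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The theorem of Marx and Pauwels follows from the estimate which proves differentiability of smooth flows. In the smooth case, the remainder $\rho(x,y)$ is $o(\|y-x\|)$ at every point. This fails for a conservative Jacobian: for the absolute value and its Clarke subdifferential, $\rho(0,y)=2|y|$. The remainder is still negligible almost everywhere along each curve, and this weaker property survives integration in time. Since the remainder controls all solutions of the sensitivity inclusion simultaneously, nothing more is needed.

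\appendix

\section{Technical results}
\label{sec:appendix}

For completeness we prove Lemma \ref{lem:standard}. The argument is the classical one, see \cite[Chapter 2, \S7]{filippov}.

\begin{lemma}[Limits of solutions]
\label{lem:limit}
Let $X_n\colon[0,T]\to\RR^p$ converge uniformly to a continuous function $X$. Let $V_n$ be absolutely continuous, with $V_n(0)=I$ and $\dot V_n\in J_F(X_n)V_n$ almost everywhere. Then a subsequence of $(V_n)$ converges uniformly to a Lipschitz function $V$, with $V(0)=I$ and $\dot V\in J_F(X)V$ almost everywhere.
\end{lemma}

\begin{proof}
By \eqref{eq:gronwall} we have $\|V_n\|\le C$, so each $V_n$ is $KC$-Lipschitz. By the Arzel\`a--Ascoli theorem, we may assume that $V_n$ converges uniformly to a Lipschitz function $V$, and $V(0)=I$.

Let $V$ be differentiable at $t\in(0,T)$, let $\varepsilon>0$, and let $Q$ be the closed $\varepsilon$-neighborhood of the compact convex set $J_F(X(t))V(t)$. Because $J_F$ is bounded with a closed graph, $J_F(y)W\subset Q$ for all $(y,W)$ close enough to $(X(t),V(t))$. Hence, for small $h>0$ and large $n$, we have $\dot V_n\in Q$ almost everywhere on $[t,t+h]$. As $Q$ is closed and convex, it also contains the average $(V_n(t+h)-V_n(t))/h$. Letting $n\to\infty$, then $h\to0$, then $\varepsilon\to0$, we obtain $\dot V(t)\in J_F(X(t))V(t)$.
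\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:standard}]
By \eqref{eq:gronwall}, all elements of $U(x,t)$ have norm at most $C$.

To see that \eqref{eq:di} has a solution, fix $n$, put $s_k=kT/n$ and pick $A_k\in J_F(\phi(x,s_k))$ for $0\le k<n$. Let $X_n=\phi(x,s_k)$ on $[s_k,s_{k+1})$ and $X_n(T)=\phi(x,T)$. Define $V_n(0)=I$ and $V_n(s)=e^{(s-s_k)A_k}V_n(s_k)$ on $[s_k,s_{k+1}]$. Lemma \ref{lem:limit} applies with $X=\phi(x,\cdot)$ and yields a solution.

Finally, suppose that $(x_n,t_n)\to(x,t)$ and $V_n(t_n)\to M$, where $V_n$ solves \eqref{eq:di} with $x_n$ in place of $x$. By \eqref{eq:lip}, Lemma \ref{lem:limit} applies with $X_n=\phi(x_n,\cdot)$ and $X=\phi(x,\cdot)$. The limit $V$ solves \eqref{eq:di}, and $V(t)=M$ by uniform convergence. Thus $M\in U(x,t)$ and the graph is closed.
\end{proof}

\end{document}
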